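\documentclass[conference,onecolumn]{ieeeconf}

\usepackage{amssymb,amsfonts,mathtools,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\LARGE \bf A One-Lemma Analysis of a Safety Filter with Neuromorphic Event Triggering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A safety filter whose output is applied after a delay must start each computation while the held input still has margin. Ogri et al.\ schedule these computations with two leaky integrate-and-fire (LIF) states. They prove invariance of an admissible set, completeness of the maximal solutions that start in it, absence of Zeno behavior, and a bound on their computation rate. This paper gives a simpler proof of that theorem under the same hypotheses: a linear plant with bounded disturbance, compact safe and input sets, a sufficiently regular barrier with known residual-growth bounds, a feasible tightening that covers the delay, and a sufficiently low safety threshold. The only auxiliary result compares the safety LIF state with its response to a ramp. Read backward in time, this comparison gives safety; read forward, it bounds the firing time from below. The proof uses no induction over jumps and no existence theorem for differential inclusions or hybrid systems.
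\end{abstract}

\section{Introduction}\label{sec:introduction}

Safety-critical systems must respect state constraints even when their controllers run on slow hardware. Control barrier functions (CBFs) turn such constraints into inequalities on the input, which a safety filter enforces by solving an optimization problem \cite{Ames2017}. The input returned by the filter is then held while the state continues to move.

Sampled-data CBF methods compensate for this motion by strengthening the inequality. In particular, \cite{Breeden2021} derives margins from the variation of the CBF condition over one sampling period, and \cite{Singletary2020} treats a known input delay by predicting the state. Both use a fixed period. Event-triggered control instead lets the state determine the update times \cite{Tabuada2007}, possibly through a filtered signal \cite{Girard2015}. For safety objectives, \cite{Taylor2021} obtains a minimum inter-event time from a strengthened barrier condition. Integrate-and-fire triggers are analyzed in \cite{Petri2024,Neuronal2025}.

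The dual leaky integrate-and-fire (LIF) filter of Ogri et al.\ \cite{Ogri2026} combines event triggering with delayed input application. Its guarantees are stated in \cite[Theorem~2]{Ogri2026}, and the proof given there is the only one we know. That proof is assembled from separate results on invariance, local existence, and inter-event times.

The contribution of this paper is a simpler proof of that theorem, with the same hypotheses and constants. It rests on three observations. First, the lower bound on the safety LIF state needed for invariance and the upper bound needed for event separation are two cases of one inequality. Second, each computation rebuilds the residual margin regardless of the past, so invariance need not be carried from cycle to cycle. Third, the delay timer alone prevents jumps from accumulating, which reduces completeness to continuing a linear differential equation. Sections~\ref{sec:problem}--\ref{sec:architecture} recall the model of \cite{Ogri2026}, Section~\ref{sec:analysis} contains the whole proof, and Section~\ref{sec:discussion} compares the two arguments.

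\section{Problem Formulation}\label{sec:problem}

The plant is
\begin{equation}
    \dot x=Ax+Bu+d(t),\qquad x\in\mathbb R^n,\quad u\in\mathcal U,
    \label{eq:plant}
\end{equation}
where $\mathcal U\subset\mathbb R^m$ is nonempty, compact, and convex. The safe set $\mathcal S\coloneqq\{x:h(x)\geq0\}$ is nonempty and compact, and $h:\mathbb R^n\to\mathbb R$ is continuously differentiable with $\nabla h\neq0$ wherever $h=0$. A locally Lipschitz nominal feedback $u_{\mathrm{des}}:\mathcal S\to\mathcal U$ and an extended class-$\mathcal K$ function $\alpha$ are given.

\begin{assumption}\label{ass:disturbance}
Admissible disturbances are the measurable functions $d$ with values almost everywhere in $\mathcal W\coloneqq\{w:\|w\|\leq\bar d\}$, for a known $\bar d\geq0$.
\end{assumption}

\begin{assumption}\label{ass:regularity}
The maps $\nabla h$ and $\alpha$ are locally Lipschitz on an open neighborhood of $\mathcal S$ and on an open interval containing $h(\mathcal S)$, respectively.
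\end{assumption}

The robust CBF inequality is $r(x,u)\leq0$, where the residual
\begin{equation}
    r(x,u)\coloneqq-\nabla h(x)(Ax+Bu)-\alpha(h(x))+\bar d\|\nabla h(x)\|
\end{equation}
is continuous on $\mathcal S\times\mathcal U$ and locally Lipschitz in $x$. An input computed from a sampled state is applied $T>0$ seconds after the sample is taken.

\section{Constraint Tightening}\label{sec:tightening}

The tightening available to the filter is limited by $\delta_{\mathrm{feas}}\coloneqq\min_{x\in\mathcal S}\max_{v\in\mathcal U}\{-r(x,v)\}$.

\begin{assumption}\label{ass:feasibility}
The constant $\delta_{\mathrm{feas}}$ is positive.
\end{assumption}

Fix $\delta\in(0,\delta_{\mathrm{feas}})$ and $\epsilon\geq0$. For a sample $y\in\mathcal S$, the solver returns an element of $\Psi_\epsilon(y)$, the set of $\epsilon$-minimizers of $\frac12\|v-u_{\mathrm{des}}(y)\|^2$ over $\{v\in\mathcal U:r(y,v)\leq-\delta\}$. This feasible set is nonempty and compact, so a minimizer exists. Hence
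\begin{equation}
    \emptyset\neq\Psi_\epsilon(y)\subseteq\{v\in\mathcal U:r(y,v)\leq-\delta\}.
    \label{eq:solver}
\end{equation}
No other property of the solver is used.

\section{Event-Triggered CBF Architecture}\label{sec:architecture}

\subsection{Residual Growth Bounds}

Let $a,b>0$ be such that every trajectory of \eqref{eq:plant} in $\mathcal S$, with constant input $u\in\mathcal U$ and admissible disturbance, satisfies, for each $v\in\mathcal U$,
\begin{equation}
    \frac{d}{dt}r(x(t),u)\leq a,\qquad \frac{d}{dt}r(x(t),v)\leq b\qquad\text{a.e.}
    \label{eq:growth}
\end{equation}
These residuals are locally absolutely continuous in $t$, so $r(x(t),u)-at$ and $r(x(t),v)-bt$ are nonincreasing. The tightening and a design parameter $\kappa>0$ are required to satisfy
\begin{equation}
    (a+b)T+\kappa<\delta<\delta_{\mathrm{feas}}.
    \label{eq:margin}
\end{equation}
Denote the surplus by $\gamma\coloneqq\delta-(a+b)T-\kappa>0$.

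\subsection{Dynamic Event-Triggering Mechanism}

Write $[\rho]_+\coloneqq\max\{0,\rho\}$ and $\sigma(x,u)\coloneqq r(x,u)+aT+\kappa$. Given $u_{\mathrm{tol}}\geq0$, the safety and performance drives are $\psi_s\coloneqq[\sigma]_+$ and $\psi_p\coloneqq[\|u-u_{\mathrm{des}}(x)\|-u_{\mathrm{tol}}]_+$. Between computations, the LIF states obey
\begin{equation}
    \dot\xi_\ell=-\mu_\ell\xi_\ell+k_\ell\psi_\ell(x,u),\qquad \ell\in\{s,p\},
    \label{eq:lif}
\end{equation}
with leakage rates $\mu_\ell\geq0$, gains $k_\ell>0$, and firing thresholds $\Delta_\ell>0$. For $\rho\geq0$, the charging profile is
\begin{equation}
    \Phi_s(\rho)\coloneqq
    \begin{cases}
        \dfrac{k_s\rho^2}{2a}, & \mu_s=0,\\[2ex]
        \dfrac{k_sa}{\mu_s^2}\left(\dfrac{\mu_s\rho}{a}-1+e^{-\mu_s\rho/a}\right), & \mu_s>0.
    \end{cases}
\end{equation}
We extend it by $\Phi_s(\rho)\coloneqq0$ for $\rho<0$, so that $\Phi_s(\psi_s)=\Phi_s(\sigma)$. The extension is continuously differentiable, nondecreasing, and strictly increasing on $[0,\infty)$. Direct differentiation gives
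\begin{equation}
    a\Phi_s'(\rho)+\mu_s\Phi_s(\rho)=k_s[\rho]_+,\qquad \rho\in\mathbb R.
    \label{eq:profile}
\end{equation}
Thus $\Phi_s$ describes the response of the safety LIF state to a ramp of slope $a$. The safety threshold is required to satisfy
\begin{equation}
    0<\Delta_s\leq\Phi_s(\kappa).
    \label{eq:threshold}
\end{equation}

Let $\rho_\Delta\in(0,\kappa]$ solve $\Phi_s(\rho_\Delta)=\Delta_s$, let $\bar\psi_p\coloneqq\max_{\mathcal S\times\mathcal U}\psi_p$, and define
\begin{equation}
    t_s\coloneqq\frac{\gamma+\rho_\Delta}{a},\qquad
    t_p\coloneqq\inf\left\{t\geq0:k_p\bar\psi_p\int_0^te^{-\mu_p\theta}\,d\theta\geq\Delta_p\right\},\qquad
    t_{\mathrm{idle}}\coloneqq\min\{t_s,t_p\}>0,
    \label{eq:times}
\end{equation}
with $\inf\emptyset=+\infty$. Evaluating the integral recovers the closed form of $t_p$ in \cite[(27)]{Ogri2026}.

\subsection{Hybrid Dynamical System}

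The closed loop $\mathcal H$ has state $z=(x,u,y,\xi_s,\xi_p,\tau,q)$ in
\[
    \mathcal Z\coloneqq\mathcal S\times\mathcal U\times\mathcal S\times[0,\Delta_s]\times[0,\Delta_p]\times[0,T]\times\{0,1\}.
\]
During flow, $u$, $y$, and $q$ are constant and $\dot x\in Ax+Bu+\mathcal W$. There are two modes.
\begin{itemize}
    \item In the \emph{idle} mode $\mathcal C_i\coloneqq\{z\in\mathcal Z:q=0,\ \tau=0\}$, the LIF states follow \eqref{eq:lif}. If $\xi_s=\Delta_s$ or $\xi_p=\Delta_p$, an \emph{initiation} jump to $(x,u,x,\xi_s,\xi_p,T,1)$ is enabled.
    \item In the \emph{pending} mode $\mathcal C_a\coloneqq\{z\in\mathcal Z:q=1\}$, the LIF states are constant and $\dot\tau=-1$. If $\tau=0$, an \emph{application} jump to $(x,v,y,0,0,0,0)$ is enabled for every $v\in\Psi_\epsilon(y)$.
\end{itemize}
The flow set $\mathcal C\coloneqq\mathcal C_i\cup\mathcal C_a$ is compact and contains the state before and after every jump.

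Solutions are defined as in \cite[Chapter~2]{Goebel2012}. Here, a solution $\phi(t,j)$ is a sequence of locally absolutely continuous flows in $\mathcal C$, indexed by $j$ and joined by enabled jumps. We call these flows \emph{phases}. A phase may have zero duration, and idle and pending phases alternate. Jumps have no priority over flow. A solution is \emph{maximal} if it has no proper extension, and \emph{Zeno} if it jumps infinitely often in bounded ordinary time $t$.

With $\Gamma(x,y)\coloneqq\max_{v\in\mathcal U}\{r(x,v)-r(y,v)\}$, the admissible set is $\mathcal E\coloneqq\mathcal E_i\cup\mathcal E_a$, where
\begin{align}
    \mathcal E_i&\coloneqq\{z\in\mathcal C_i:\xi_s\geq\Phi_s(\sigma(x,u))\},\\
    \mathcal E_a&\coloneqq\{z\in\mathcal C_a:r(x,u)\leq-a\tau,\ \Gamma(x,y)\leq b(T-\tau)\}.
\end{align}

\section{Safety and Execution Guarantees}\label{sec:analysis}

\subsection{Ramp Comparison}

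A signal that rises at rate at most $a$ lies above the ramp of slope $a$ through any point of its graph before that point, and below the ramp afterward. The following lemma transfers this fact to the LIF state.

\begin{lemma}\label{lem:ramp}
On an interval $I$, let $\sigma$ be continuous with $\sigma(t)-at$ nonincreasing, and let $\xi_s$ solve $\dot\xi_s=-\mu_s\xi_s+k_s[\sigma]_+$. Then, for all $t,c\in I$, in either order,
\begin{equation}
    e^{\mu_st}\bigl(\xi_s(t)-\Phi_s(\sigma(c)+a(t-c))\bigr)
    \leq e^{\mu_sc}\bigl(\xi_s(c)-\Phi_s(\sigma(c))\bigr).
    \label{eq:ramp}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:profile}, the left side has $t$-derivative $k_se^{\mu_st}\bigl([\sigma(t)]_+-[\sigma(c)+a(t-c)]_+\bigr)$. This is nonnegative for $t\leq c$ and nonpositive for $t\geq c$, so the left side is largest at $t=c$.
\end{proof}

\subsection{Safety, Completeness, and Execution Rate}

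The following result is \cite[Theorem~2]{Ogri2026}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:disturbance}--\ref{ass:feasibility} and conditions \eqref{eq:growth}, \eqref{eq:margin}, and \eqref{eq:threshold} hold. Then no solution of $\mathcal H$ is Zeno. If $\phi$ is a maximal solution with $\phi(0,0)\in\mathcal E$, then $\phi$ never leaves $\mathcal E$, it satisfies $x\in\mathcal S$ and $r(x,u)\leq0$ on its entire domain, and its ordinary time is unbounded. Its number $N_i(t)$ of initiations in $[0,t]$ obeys
\begin{equation}
    N_i(t)\leq1+\left\lfloor\frac{t}{T+t_{\mathrm{idle}}}\right\rfloor.
    \label{eq:count}
\end{equation}
\end{theorem}
\begin{proof}
In Steps 1 and 2, time is measured from the start of the phase under consideration. Within a phase, $x$ is a constant-input trajectory in $\mathcal S$, so \eqref{eq:growth} holds. In particular, Lemma~\ref{lem:ramp} applies to $\sigma(t)=\sigma(x(t),u)$ on each idle phase.

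\emph{Step 1 (Invariance).} Each of the following four claims builds only on the one before it.

(i) \emph{Throughout every pending phase, $\Gamma(x,y)\leq b(T-\tau)$.} This is true at the start of the phase, either because $\phi(0,0)\in\mathcal E$ or because an initiation has set $y=x$ and $\tau=T$. It stays true because $r(x,v)-r(y,v)+b\tau$ is nonincreasing for each $v\in\mathcal U$.

(ii) \emph{Immediately after every application, $\sigma\leq-\gamma$.} By \eqref{eq:solver} and (i) with $\tau=0$, the new input $v$ satisfies
\[
    r(x,v)\leq r(y,v)+\Gamma(x,y)\leq-\delta+bT=-aT-\kappa-\gamma.
\]

(iii) \emph{Throughout every idle phase, $z\in\mathcal E_i$ and $r(x,u)\leq-aT$.} The phase starts in $\mathcal E_i$, either because $\phi(0,0)\in\mathcal E$ or by (ii). For any time $c$ in the phase, take $t=0$ in \eqref{eq:ramp} and use $\sigma(c)-ac\leq\sigma(0)$ to obtain
\[
    e^{\mu_sc}\bigl(\xi_s(c)-\Phi_s(\sigma(c))\bigr)\geq\xi_s(0)-\Phi_s(\sigma(0))\geq0.
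\]
Hence $\Phi_s(\sigma)\leq\xi_s\leq\Delta_s\leq\Phi_s(\kappa)$. This forces $\sigma\leq\kappa$, that is, $r(x,u)\leq-aT$.

(iv) \emph{Throughout every pending phase, $r(x,u)+a\tau\leq0$.} This is true at the start of the phase, either because $\phi(0,0)\in\mathcal E$ or by (iii), and the left side is nonincreasing.

Therefore $\phi$ stays in $\mathcal E$, where $x\in\mathcal S$, and $r(x,u)\leq0$ by (iii) and (iv).

\emph{Step 2 (Execution rate).} Suppose an idle phase starts with an application and ends with an initiation at time $t$. Then $\xi_s(0)=\xi_p(0)=0$, and $\sigma(0)\leq-\gamma$ by (ii). Taking $c=0$ in \eqref{eq:ramp} and integrating \eqref{eq:lif} for $\ell=p$ give, respectively,
\[
    \xi_s(t)\leq\Phi_s(at-\gamma),\qquad
    \xi_p(t)\leq k_p\bar\psi_p\int_0^te^{-\mu_p\theta}\,d\theta.
\]
One of the two states equals its threshold at time $t$, so $t\geq t_{\mathrm{idle}}$ by \eqref{eq:times}. A pending phase between two jumps lasts exactly $T$. Initiations are therefore at least $T+t_{\mathrm{idle}}$ apart, which proves \eqref{eq:count}.

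\emph{Step 3 (Non-Zeno execution and completeness).} For any solution, wherever it starts, every second phase between jumps is pending and lasts $T$. Thus no solution is Zeno.

Suppose the ordinary time of $\phi$ has finite supremum $t^*$. Then $\phi$ has a last phase. Velocities are bounded on the compact set $\mathcal C$, so this phase has a limit $z^*\in\mathcal C$ at $t^*$. By maximality, $\phi$ attains $z^*$, and no jump is enabled there, since \eqref{eq:solver} shows that an enabled jump can always be taken. Hence either $z^*$ is idle with both LIF states below threshold, or it is pending with $\tau>0$. In both cases, (iii) and (iv) give $r(x,u)<0$ at $z^*$.

Continue $x$ beyond $t^*$ by solving the linear equation \eqref{eq:plant} with the same $u$ and any admissible $d$. Almost everywhere,
\[
    \frac{d}{dt}h(x)\geq\nabla h(x)(Ax+Bu)-\bar d\|\nabla h(x)\|.
\]
The right side is continuous in $t$. If $h(x(t^*))=0$, it equals $-r(x,u)>0$ at $t^*$. So, whether $h(x(t^*))$ is zero or positive, $x$ stays in $\mathcal S$ for a short time. In the idle case, the linear equations \eqref{eq:lif} have continuous nonnegative forcing and keep each $\xi_\ell$ in $[0,\Delta_\ell)$ for a short time. In the pending case, the LIF states are constant and $\tau$ stays positive for a short time. The flow thus continues in $\mathcal C$, which contradicts maximality.
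\end{proof}

\begin{remark}
The constraint $x\in\mathcal S$ is built into $\mathcal Z$, so physical safety requires that no disturbance can force a solution to stop at the boundary of $\mathcal S$. Step~3 allows any admissible $d$. The theorem therefore also holds for solutions that are maximal among those driven by one prescribed disturbance.
\end{remark}

\section{Discussion}\label{sec:discussion}

The proof in \cite{Ogri2026} relies on Proposition~3, Lemma~2, and Lemma~3 of that paper. The argument above is simpler in three respects.

First, \cite{Ogri2026} estimates the safety LIF state twice, by different methods. Invariance comes from an almost-everywhere differential inequality for the nonsmooth quantity $\xi_s-\Phi_s(\psi_s)$, and event separation from a variation-of-constants calculation. Lemma~\ref{lem:ramp} replaces both with the sign of one classical derivative, and it never differentiates the residual.

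Second, \cite{Ogri2026} propagates membership in $\mathcal E$ through successive flows and jumps. Treating the two inequalities in $\mathcal E_a$ separately breaks this loop: claim (i) is restored by every initiation, and (ii)--(iv) follow from it in order. This also shows that any solution, wherever it starts, lies in $\mathcal E$ from its first application that follows an initiation, if it has one.

Third, the completeness argument in \cite{Ogri2026} uses the inter-event bounds, the compactness of $\mathcal E$, an existence theorem for differential inclusions, and the viability criterion of \cite[Proposition~2.10]{Goebel2012}. Step~3 needs none of these. Its timer argument also excludes Zeno behavior for initial states outside $\mathcal E$.

Several ingredients are inherited from \cite{Ogri2026}: the set $\mathcal E$, the profile $\Phi_s$ and its identity \eqref{eq:profile} for $\rho\geq0$, the elementary estimates in (i), (ii), and (iv), the bound on $\xi_p$, and the use of a strictly negative residual to extend a maximal solution. One-sided ramp bounds appear in the proofs of Lemmas~1 and~3 there, and Lemma~\ref{lem:ramp} unifies them by the standard integrating-factor technique. Inter-event bounds for an LIF state whose input lies between two constants are given in \cite[Lemma~10]{Neuronal2025}. The semicontinuity and hybrid basic conditions established in \cite[Propositions~1 and~2]{Ogri2026} are of independent interest and are neither used nor reproved here.

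\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of \cite{Ogri2026}, the invariance, completeness, non-Zeno, and execution-rate guarantees of the dual-LIF filter follow from one ramp comparison and one pass through the update cycle. As in that paper, the result presumes exact state measurements, a fixed application delay within which the solver finishes, and enough input authority to meet \eqref{eq:margin}.

\begin{thebibliography}{10}

\bibitem{Ames2017}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{Breeden2021}
J.~Breeden, K.~Garg, and D.~Panagou, ``Control barrier functions in sampled-data systems,'' arXiv:2103.03677, 2021.

\bibitem{Singletary2020}
A.~Singletary, Y.~Chen, and A.~D. Ames, ``Control barrier functions for sampled-data systems with input delays,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2020, pp.~804--809.

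\bibitem{Tabuada2007}
P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, pp.~1680--1685, 2007.

\bibitem{Girard2015}
A.~Girard, ``Dynamic triggering mechanisms for event-triggered control,'' arXiv:1301.2182, 2013.

\bibitem{Taylor2021}
A.~J. Taylor, P.~Ong, J.~Cort\'es, and A.~D. Ames, ``Safety-critical event triggered control via input-to-state safe barrier functions,'' arXiv:2003.06963, 2020.

\bibitem{Petri2024}
E.~Petri, K.~J.~A. Scheres, E.~Steur, and W.~P.~M.~H. Heemels, ``Analysis of a simple neuromorphic controller for linear systems: A hybrid systems perspective,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2024, arXiv:2409.06353.

\bibitem{Neuronal2025}
``On the stability of event-based control with neuronal dynamics,'' arXiv:2511.18015, 2025.

\bibitem{Ogri2026}
T.~E. Ogri, O.~Owolabi, L.~Fina, C.~Petersen, and R.~Kamalapurkar, ``Compute-constrained safety filters with neuromorphic event triggering,'' arXiv:2610.10797, 2026.

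\bibitem{Goebel2012}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\end{thebibliography}

\end{document}
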